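# A Short Convergence Proof for Adaptive Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Liu, Ji and Lei showed that adaptive stochastic mirror descent converges on smooth nonconvex objectives at the rate $O(T^{-1/2})$ with large momentum and $O(T^{-1/2}\log T)$ with increasing momentum. Their proof, like the Adam analysis of Guo et al. on which it builds, rests on a recursion for the error with which the momentum tracks the gradient. We prove the theorem without estimating this error. After a fixed scalar multiple of the momentum is subtracted from the iterate, the algorithm becomes stochastic gradient descent with a bias strictly shorter than the momentum. One descent step and the convexity of the squared norm then give both rates, under a single and weaker stepsize condition.**

***Index Terms*—Adam, mirror descent, nonconvex optimization, biased stochastic gradients.**

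## I. Introduction

Adam [3] averages past stochastic gradients and rescales the average in each coordinate. Mirror descent [4] takes its steps through a mirror map chosen to suit the problem. Hu, Liu, Ji and Lei [1] combined the two into a method called AdMD. Besides regret bounds for convex objectives, which we do not revisit, they proved a convergence theorem for smooth nonconvex objectives [1, Theorem 4]. This main result lets the momentum parameter tend to one and asks only for upper and lower bounds on the second-moment estimate.

The difficulty is that the scaling depends on the current sample and may change abruptly from one step to the next. The simplest earlier treatment we know is that of Guo, Xu, Yin, Jin and Yang [2], which [1] extends to mirror maps. It proves a descent inequality in a norm weighted by the scaling, proves a recursion for the tracking error $\|\mathbf m_t-\nabla f(\mathbf w_t)\|^2$, and couples the two.

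We take a different route, with two steps.

(1) For a suitable constant $\kappa$, the sequence $\mathbf w_t-\kappa\mathbf m_t$ performs stochastic gradient descent (SGD) with deterministic scalar stepsizes. The mirror map and the adaptive scaling survive only as a bias, whose length is at most a fixed fraction of the length of the momentum.

(2) The momentum is an average of gradients. On average and up to noise, it is therefore no longer than they are, so the bias cannot cancel the descent.

**Outline.** Section II gives the algorithm and the assumptions. Section III states the results, Section IV compares the argument with earlier ones, and Section V concludes. The appendix contains complete proofs.

## II. Adaptive Stochastic Mirror Descent

**Notations.** The norm $\|\cdot\|$ is Euclidean and $[d]=\{1,\dots,d\}$. Squares, roots and quotients of vectors are taken entrywise. We write $\mathbb E_t$ for expectation given the samples $\xi_1,\dots,\xi_{t-1}$, and $\mathbf G_t=\nabla f(\mathbf w_t)$.

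### A. The algorithm

To minimize $f(\mathbf w)=\mathbb E_\xi f(\mathbf w;\xi)$ over $\mathbb R^d$, AdMD starts from $\mathbf w_1,\mathbf m_0,\mathbf v_0$. At step $t$ it draws $\mathbf g_t=\nabla f(\mathbf w_t;\xi_t)$ and sets

$$
\begin{aligned}
\mathbf m_t&=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\\
\mathbf v_t&=\beta_{2,t}\mathbf v_{t-1}+(1-\beta_{2,t})\mathbf g_t^2,\\
\nabla\Psi(\mathbf w_{t+1})&=\nabla\Psi(\mathbf w_t)-\eta_t\,\mathbf m_t/\sqrt{\mathbf v_t}.
\end{aligned}\tag{1}
$$

Both schedules of [1, Theorem 4] have the form $\beta_{1,t}=1-\alpha_t$ and $\eta_t=\eta\alpha_t$, with

$$
\text{(a)}\ \ \alpha_t\equiv T^{-1/2}\qquad\text{or}\qquad\text{(b)}\ \ \alpha_t=t^{-1/2}.
$$

Our $\eta>0$ is called $\eta_1$ in [1]. In either case,

$$
T^{-1/2}\le\alpha_t\le t^{-1/2},\qquad 1\le\alpha_{t-1}/\alpha_t\le\sqrt2\qquad(2\le t\le T).\tag{2}
$$

### B. Assumptions

*Assumption 1:* The mirror map is $\Psi(\mathbf w)=\sum_i J(w_i)$, where

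$$
0<\sigma\le\frac{J'(a)-J'(b)}{a-b}\le L_\Psi\qquad\text{for all real }a\ne b.
$$

These are the strong convexity and coordinatewise smoothness conditions [1, (8), (17)], read along one coordinate, with $L_\Psi=\max_iL_i$.

*Assumption 2:* The objective satisfies $f\ge f_*>-\infty$, and $\nabla f$ is $L$-Lipschitz. In particular,

$$
f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2.\tag{3}
$$

*Assumption 3:* We have $\mathbb E_t\mathbf g_t=\mathbf G_t$ and

$$
s_t^2:=\mathbb E_t\|\mathbf g_t-\mathbf G_t\|^2\le\delta^2(1+c_0\|\mathbf G_t\|^2).
$$

*Assumption 4:* There are an integer $t_*\ge1$ and constants $c_3,c_4>0$ such that $c_3\le v_{t,i}\le c_4$ almost surely for $i\in[d]$ and $t_*\le t\le T$.

The state at time $t_*$ serves as initial data. We let $M$ be a bound, independent of $T$, on

$$
\mathbb E\big[f(\mathbf w_{t_*+1})-f_*+\|\mathbf G_{t_*}\|^2+\|\mathbf m_{t_*}\|^2\big].
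$$

Both $f_*$ and $M$ are implicit in [1]. Its inequality (40) discards $f(\mathbf w_{T+1})$ as nonnegative, and its constants contain $\mathbb Ef(\mathbf w_{t_*+1})$, $\mathbb E\|\mathbf m_{t_*}\|^2$ and $\mathbb E\|\mathbf m_{t_*}-\mathbf G_{t_*}\|^2$.

## III. Main Results for Smooth Objectives

Put

$$
c_l=\frac1{L_\Psi\sqrt{c_4}},\qquad c_u=\frac2{\sigma\sqrt{c_3}},\qquad\theta=\frac{c_l}{c_u}\in\Big(0,\frac12\Big],\qquad\kappa=\frac{\eta}{\sigma\sqrt{c_3}},
$$

and define the shifted iterate

$$
\mathbf z_t=\mathbf w_t-\kappa\mathbf m_t .
$$

The first lemma says that $\mathbf z_t$ follows biased SGD.

*Lemma 1:* Let Assumptions 1 and 4 hold and let $t_*<t\le T$. There is a vector $\mathbf r_t$, determined by $\xi_1,\dots,\xi_{t-1}$, such that

$$
\mathbf z_t=\mathbf z_{t-1}-\kappa\alpha_t(\mathbf g_t-\mathbf r_t),\qquad\|\mathbf r_t\|\le(1-\theta)\|\mathbf m_{t-1}\|.\tag{4}
$$

Moreover, $\|\mathbf w_t-\mathbf z_{t-1}\|\le\kappa\|\mathbf m_{t-1}\|$.

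From here on, $\Psi$ and $\mathbf v_t$ play no role. Our only stepsize condition is

$$
\eta\le\sigma\sqrt{\frac{c_3c_l}{4c_uL^2}},\qquad\text{equivalently}\qquad4L^2\kappa^2\le\theta.\tag{5}
$$

*Lemma 2:* Let Assumptions 1–4 and (5) hold, and set $V_t=f(\mathbf z_t)-f_*+\frac{(1-\theta)\kappa}2\|\mathbf m_t\|^2\ge0$. For $t_*<t\le T$,

$$
\mathbb E_tV_t\le V_{t-1}-\frac{\theta\kappa}2\,\alpha_t\|\mathbf G_t\|^2+\frac{3\kappa}4\,\alpha_t^2s_t^2.\tag{6}
$$

This has the form of the usual one-step inequality for plain SGD. Summing it gives the theorem.

*Theorem 1 (cf. [1, Theorem 4]):* Let Assumptions 1–4 and (5) hold. There is a constant $C$, independent of $T$, such that for every $T\ge2t_*$,

$$
\frac1{T-t_*}\sum_{t=t_*+1}^T\mathbb E\|\nabla f(\mathbf w_t)\|^2\le
\begin{cases}
C\,T^{-1/2}&\text{under schedule (a)},\\
2C\,T^{-1/2}\log T&\text{under schedule (b)}.
\end{cases}\tag{7}
$$

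Under schedule (a) with $T\ge(2c_0c_u\delta^2/c_l)^2$, one may take $C=16\theta^{-1}\big((3+\kappa^{-1})M+\delta^2\big)$.

*Remark 1:* Condition (5) is weaker than the stepsize conditions of [1]. Condition (21) there has $8$ in place of our $4$, and also requires $\eta\le c_l/(2c_u^2L)$. Condition (23) there has $16$ in place of $4$. This comparison corrects two misprints in [1], in the way its own proof requires.

- The printed $c_u$ has an extra factor $c_0$, which the derivation of [1, (39)] does not produce. If the factor is kept, (39) is guaranteed only for $c_0\ge1/2$, and in that range the conditions of [1] still imply (5).
- The printed (23) has a stray $\eta_1$ under the root. The step following [1, (42)] uses the condition without it.

The result for Adam [1, Corollary 1] follows as well.

*Corollary 1:* Let $\Psi(\mathbf w)=\frac\sigma2\|\mathbf w\|^2$, and let $\beta_{2,t}\equiv1-T^{-1}$ or $\beta_{2,t}=1-t^{-2}$. Suppose that $\|\mathbf g_t\|_\infty\le B$ for all $t$ and that $\min_iv_{t_*,i}\ge c>0$. Put $c_3=c/4$ and $c_4=\max\{B^2,\|\mathbf v_0\|_\infty\}$. Then Assumptions 2 and 3 and condition (5) imply (7).

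## IV. Discussions and Comparisons

The closest work is [2] and its extension [1]. Both rely on a recursion that goes back to Wang, Fang and Liu [5]. For $\Delta_t=\|\mathbf m_t-\mathbf G_t\|^2$, it reads, up to constants,

$$
\mathbb E_t\Delta_t\le(1-\alpha_t)\Delta_{t-1}+\frac{L^2}{\alpha_t}\|\mathbf w_t-\mathbf w_{t-1}\|^2+\alpha_t^2s_t^2 .
$$

It is needed because those proofs show descent along the scaled momentum, which requires the momentum to point roughly along the gradient. The shifted iterate moves along $-\mathbf g_t$ up to a bias, so we need only the *length* of the momentum. The table lists the resulting differences, of which the first two are structural.

| | Proofs in [1], [2] | Present proof |
|---|---|---|
| Momentum estimate | Recursion for tracking a moving gradient, with a factor $1/\alpha_t$ | Convexity of the squared norm, with no smoothness used |
| Descent estimate | In a random weighted norm, with a tracking-error term | One Euclidean SGD step |
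| Combination | Sum the recursion, substitute, shift indices, absorb the momentum sum | Add two inequalities, whose momentum terms cancel |
| Stepsize conditions | Two in [1], three in [2] | One |
| The two schedules | Separate proofs | One sum |

Several of our tools are known. Shifted iterates were used for the heavy-ball method by Ghadimi, Feyzmahdavian and Johansson [6], and for its stochastic version in [7], [8]. Potentials consisting of the objective at a shifted point plus a squared momentum term appear for non-adaptive methods in [9], [10]. Completing the square around a bias, as we do in (10), is standard for biased SGD; see Ajalloeian and Stich [11]. Pairing a virtual iterate with a contractive residual is familiar from error feedback [12].

Shifted iterates have also been applied to Adam-type methods, for example in [13], [14], [15]. There the shift is a multiple of the last displacement and so contains the adaptive scaling. This removes the momentum from the recursion but introduces differences of consecutive adaptive stepsizes, which Assumption 4 does not make small.

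Our contribution is to use a scalar shift that is too large to remove the momentum exactly. The remainder is then a strict contraction of the momentum, however the scaling fluctuates within its bounds. We are not aware of an earlier use of this observation for adaptive methods.

## V. Concluding Remarks

After the change of variables $\mathbf z_t=\mathbf w_t-\kappa\mathbf m_t$, both nonconvex rates for AdMD follow from one SGD-type inequality. The coordinatewise structure is used only to bound $\mathbf r_t$. The same proof therefore covers $\mathbf w_{t+1}=\mathbf w_t-\eta_tH_t\mathbf m_t$ for any symmetric matrices $H_t$ that depend on $\xi_1,\dots,\xi_t$ and have spectrum in $[c_l,c_u/2]$. Projected variants would need a further argument, since $\mathbf z_t$ may leave the feasible set.

## References

[1] T. Hu, X. Liu, K. Ji, and Y. Lei. Convergence of adaptive stochastic mirror descent. *IEEE Transactions on Neural Networks and Learning Systems*, 2025. doi:10.1109/TNNLS.2025.3545420.

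[2] Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family. *arXiv:2112.03459*, 2021. Extended version: *arXiv:2104.14840*.

[3] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

[4] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

[6] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

[7] T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. *arXiv:1604.03257*, 2016.

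[8] Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. In *Advances in Neural Information Processing Systems*, 2020.

[9] J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis. *arXiv:2405.16954*, 2024.

[10] M. Vidyasagar. Convergence of momentum-based optimization algorithms with time-varying parameters. *arXiv:2506.11904*, 2025.

[11] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

[12] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *International Conference on Machine Learning*, 2019.

[13] X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. In *International Conference on Learning Representations*, 2019.

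[14] Y. Hong and J. Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. *arXiv:2402.03982*, 2024.

[15] R. Jin, Y. Liang, and S. Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. *arXiv:2603.03099*, 2026.

## Appendix

### A. Proofs of the lemmas

***Proof of Lemma 1:*** By Assumption 1, $J'(w_{t,i})-J'(w_{t-1,i})=\ell_i(w_{t,i}-w_{t-1,i})$ for some $\ell_i\in[\sigma,L_\Psi]$. Hence (1), (2) and Assumption 4 give

$$
w_{t,i}-w_{t-1,i}=-\kappa\alpha_t\,p_i\,m_{t-1,i},\qquad p_i=\frac{\alpha_{t-1}}{\alpha_t}\cdot\frac{\sigma\sqrt{c_3}}{\ell_i\sqrt{v_{t-1,i}}}\in[2\theta,\sqrt2\,].
$$

Since $\theta\le\frac12$, we have $|1-p_i|\le1-\theta$. So $r_{t,i}=(1-p_i)m_{t-1,i}$ satisfies the bound in (4), and

$$
\mathbf w_t-\mathbf w_{t-1}=\kappa\alpha_t(\mathbf r_t-\mathbf m_{t-1}).\tag{8}
$$

In particular, $\mathbf r_t$ is determined by $\xi_1,\dots,\xi_{t-1}$. Subtracting $\kappa(\mathbf m_t-\mathbf m_{t-1})=\kappa\alpha_t(\mathbf g_t-\mathbf m_{t-1})$ from (8) gives the recursion in (4). Adding $\kappa\mathbf m_{t-1}$ to (8) gives

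$$
\|\mathbf w_t-\mathbf z_{t-1}\|=\kappa\|(1-\alpha_t)\mathbf m_{t-1}+\alpha_t\mathbf r_t\|\le\kappa\|\mathbf m_{t-1}\|.\tag{9}
$$

∎

***Proof of Lemma 2:*** Drop the index $t$ from $\alpha,\mathbf G,\mathbf r,s$, and write $\mathbf m=\mathbf m_{t-1}$, $\mathbf F=\nabla f(\mathbf z_{t-1})$ and $\mathbf u=\mathbf G-\mathbf r$. The direction $\mathbf g_t-\mathbf r$ has conditional mean $\mathbf u$ and variance $s^2$. By (3) and (4),

$$
\begin{aligned}
\frac2{\kappa\alpha}\big(\mathbb E_tf(\mathbf z_t)-f(\mathbf z_{t-1})\big)
&\le-2\langle\mathbf F,\mathbf u\rangle+L\kappa\alpha\,(\|\mathbf u\|^2+s^2)\\
&\le\|\mathbf u\|^2-2\langle\mathbf G,\mathbf u\rangle+2\|\mathbf G-\mathbf F\|^2+\tfrac12\alpha s^2\\
&=\|\mathbf r\|^2-\|\mathbf G\|^2+2\|\mathbf G-\mathbf F\|^2+\tfrac12\alpha s^2\\
&\le(1-\theta)\|\mathbf m\|^2-\|\mathbf G\|^2+\tfrac12\alpha s^2 .
\end{aligned}\tag{10}
$$

The second line uses $L\kappa\le\frac12$, $\alpha\le1$ and $2\langle\mathbf G-\mathbf F,\mathbf u\rangle\le2\|\mathbf G-\mathbf F\|^2+\frac12\|\mathbf u\|^2$. For the last line, (9) and (5) give $2\|\mathbf G-\mathbf F\|^2\le\frac\theta2\|\mathbf m\|^2$, and $(1-\theta)^2+\frac\theta2\le1-\theta$ because $\theta\le\frac12$.

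Next, $\mathbf m_t$ has conditional mean $(1-\alpha)\mathbf m+\alpha\mathbf G$ and variance $\alpha^2s^2$. By convexity of $\|\cdot\|^2$,

$$
\frac1\alpha\big(\mathbb E_t\|\mathbf m_t\|^2-\|\mathbf m\|^2\big)\le\|\mathbf G\|^2-\|\mathbf m\|^2+\alpha s^2.\tag{11}
$$

Add $1-\theta$ times (11) to (10). The terms in $\|\mathbf m\|^2$ on the right cancel, leaving

$$
\frac2{\kappa\alpha}(\mathbb E_tV_t-V_{t-1})\le-\theta\|\mathbf G\|^2+\tfrac32\alpha s^2,
$$

which is (6). ∎

### B. Proofs of the main results

***Proof of Theorem 1:*** Let $I$ be the set of indices $t\in(t_*,T]$ with $2c_0\delta^2\alpha_t>\theta$, and put $K=\sum_{t\in I}\alpha_t^2\,\mathbb E\|\mathbf G_t\|^2$. Insert Assumption 3 into (6). For $t\notin I$, the gradient-dependent part of the noise term is at most $\frac38\theta\kappa\alpha_t\|\mathbf G_t\|^2$. Taking expectations, summing and using $V_T\ge0$, we obtain

$$
\frac\theta8\sum_{t=t_*+1}^T\alpha_t\,\mathbb E\|\mathbf G_t\|^2\le\frac{\mathbb EV_{t_*}}\kappa+c_0\delta^2K+\delta^2\sum_{t=t_*+1}^T\alpha_t^2 .
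$$

The last sum is at most $1$ under (a) and at most $\log T$ under (b). Since $\alpha_t\ge T^{-1/2}$, $T-t_*\ge T/2$ and $2\log T\ge1$, the bounds (7) hold for any

$$
C\ge16\,\theta^{-1}\big(\kappa^{-1}\mathbb EV_{t_*}+c_0\delta^2K+\delta^2\big).
$$

It remains to check that the initial terms $K$ and $\mathbb EV_{t_*}$ are bounded independently of $T$. By (8) and $L\kappa\le\frac12$,

$$
\|\mathbf G_t\|\le\|\mathbf G_{t-1}\|+\|\mathbf m_{t-1}\|.\tag{12}
$$

By (11) and (12), $X_t=\mathbb E[\|\mathbf G_t\|^2+\|\mathbf m_t\|^2]$ satisfies $X_t\le(5+2c_0\delta^2)X_{t-1}+\delta^2$, with $X_{t_*}\le M$. Thus each $X_t$ is finite, with a bound independent of $T$. By (2), every $t\in I$ is smaller than $(2c_0\delta^2/\theta)^2$, so $K$ is bounded independently of $T$. Under (a) with $T\ge(2c_0\delta^2/\theta)^2$, the set $I$ is empty and $K=0$.

Finally, apply (3) with $\mathbf x=\mathbf w_{t_*+1}$ and $\mathbf y=\mathbf z_{t_*}$. By (9) and (12),

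$$
f(\mathbf z_{t_*})\le f(\mathbf w_{t_*+1})+\kappa\|\mathbf G_{t_*}\|\|\mathbf m_{t_*}\|+\tfrac54\kappa\|\mathbf m_{t_*}\|^2.
$$

Hence $\mathbb EV_{t_*}\le(1+3\kappa)M$, which also gives the explicit constant in the statement. ∎

***Proof of Corollary 1:*** Assumption 1 holds with $L_\Psi=\sigma$. Each $v_{t,i}$ is a convex combination of $v_{0,i}$ and squared gradient entries, so $v_{t,i}\le c_4$. For $t_*\le t\le T$,

$$
v_{t,i}\ge v_{t_*,i}\prod_{k=t_*+1}^t\beta_{2,k}\ge c/4,
$$

because $(1-T^{-1})^T\ge\frac14$ for $T\ge2$ and $\prod_{k\ge2}(1-k^{-2})=\frac12$. So Assumption 4 holds and Theorem 1 applies. ∎
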